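# Adaptive Dead-Beat Control of Linear Infinite-Dimensional Systems by Batch Least-Squares Estimation of Infinitely Many Non-Observable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Batch Least-Squares Identifier (BaLSI) of Karafyllis, Kontorinaki and Krstic changes its estimate at most as many times as there are unknown parameters. This bound is void when the unknowns are functions. We show that for linear plants the number of parameters is irrelevant. Consider the well-posed, linear, time-invariant systems with $m$ inputs and $p$ outputs that are final-state observable in time $L$. Along any noise-free trajectory of such a system, the instants at which the other systems of the class are first contradicted by the data lie in $m+1$ intervals of total length at most $(m+p+1)L$. Both numbers are sharp. Consequently, certainty-equivalence output feedback with an exactly solved least-squares problem retains the nominal exponential rate, without excitation or identifiability. If the plants are null controllable in time $L$, the state reaches zero by time $(5m+p+5)L$. The result covers 1-D hyperbolic systems, fully actuated and sensed at one end, with unknown spatially varying speeds and couplings and unknown boundary matrices. Under an additional compactness assumption, a restarted scheme tolerates inexact minimization and is input-to-state stable with linear gain.

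## 1. Introduction

Adaptive output feedback for hyperbolic Partial Differential Equations (PDEs) with unknown functional coefficients was developed in [1,2,6]. These designs use continuously tuned estimates, assume known transport delays, and give asymptotic regulation with no rate. A recent design for nonlinear Volterra equations is also asymptotic [11]. Switching through a countable set of controllers gives asymptotic regulation for broad classes of infinite-dimensional linear systems [13].

Stronger conclusions are available for finitely many parameters. Building on [9], Karafyllis, Kontorinaki and Krstic [8] studied nonlinear finite-dimensional plants that are linear in $l$ parameters. Between two events, either the plant behaves exactly like the nominal closed loop of the current estimate, or the null space of a Gram matrix loses a dimension. The second case occurs at most $l$ times, so the nominal convergence rate is retained even if the parameters are never identified. Batch identifiers have since been applied to PDEs and delay systems with finitely many unknown constants [7,10,20,22].

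When the unknowns are functions, the null space can shrink forever and this argument gives nothing. The present work replaces it by a different count. We regard the input-output laws of the candidate models as vectors over the field of convolution quotients, where they lie in a space of dimension $m+p+1$. For linear systems with $m$ inputs and $p$ outputs that are final-state observable in time $L$, and for exact data, we obtain the following.

(i) Whatever the input, models can be falsified only during $m+1$ time intervals of total length at most $(m+p+1)L$. Both numbers are sharp.

(ii) A BaLSI with period $T\ge L$ changes its estimate at most $2m+(m+p+1)L/T$ times. If the nominal controllers have a common exponential rate, the adaptive controller has that rate. The family of plants need not be parameterized, convex, bounded or identifiable.

(iii) If the plants are null controllable in time $L$, one controller brings all of them to zero by time $(5m+p+5)L$, with an overshoot that is linear in the initial state.

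(iv) If $L$ is unknown, a controller that depends only on $m$ and $p$ still brings every null controllable, final-state observable plant to zero in finite time.

For 1-D hyperbolic systems that are fully actuated and sensed at one end, (iii) requires only a lower bound on the transport speeds. To our knowledge, neither finite-time nor exponential adaptive stabilization of these systems was previously known with unknown functional coefficients, even for $2\times2$ systems with known speeds.

Statements (ii)–(iv) assume that the least-squares problem is solved exactly, and this problem is generally ill-posed. Under a compactness assumption we also prove that the closed loop tolerates inexact minimization and errors in the actuators and sensors. For hyperbolic systems, the assumption holds on compact coefficient sets with no reflection at the actuated end.

Several ideas come from earlier work. The alternative "nominal behavior or new information" is from [8], and unfalsified models go back to [21]. Convolution algebra was used for identifiability in [5]. Statement (i) is a continuous-time relative of facts about shift-register synthesis [14] and Hermite–Padé approximation [4], where finite dimensions can be counted. The controllability and observability arguments for hyperbolic systems are classical [12,17].

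Section 2 gives the assumptions and Section 3 describes the controller. The main results are stated in Section 4 and applied to hyperbolic systems in Section 5. Section 6 contains the proofs, and Section 7 discusses limitations.

**Notation.**

* $\Re_+=[0,+\infty)$. A prime denotes transposition and $r_+=\max(r,0)$.
* $\|f\|_{[a,b]}$ is the $L^2$ norm of $f$ on $[a,b]$. Equalities of signals hold almost everywhere. Weak convergence is denoted by $\rightharpoonup$.
* $(f*g)(t)=\int_0^tf(r)g(t-r)\,dr$.

## 2. Problem Formulation and Assumptions

Fix integers $m,p\ge1$ and times $T\ge L>0$. A *system* $\theta$ consists of a real separable Hilbert space $X_\theta$ and linear maps

$$(\xi,u)\mapsto x_\theta(t;\xi,u)\in X_\theta\quad(t\ge0),\qquad (\xi,u)\mapsto y_\theta(\cdot\,;\xi,u)\in L^2_{loc}(\Re_+;\Re^p),\tag{2.1}$$

defined for $\xi\in X_\theta$ and $u\in L^2_{loc}(\Re_+;\Re^m)$, with $x_\theta(0;\xi,u)=\xi$. We require three properties.

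* *Causality:* $x(t)$ and $y|_{[0,t]}$ depend on $u$ only through $u|_{[0,t]}$.
* *Time invariance:* $x(t+\cdot)$ and $y(t+\cdot)$ are the state and output generated by $x(t)$ and $u(t+\cdot)$.
* *Well-posedness:* there is an integer $N=N(\theta)\ge1$ such that

$$\sup_{0\le t\le T}\|x(t)\|+\|y\|_{[0,T]}\le N\big(\|\xi\|+\|u\|_{[0,T]}\big).\tag{2.2}$$

Iteration of (2.2) gives a similar estimate on every bounded interval. The usual well-posed linear systems [19], which allow boundary control, boundary observation and delays, have these properties.

The plant is an unknown member $\theta$ of a given set $\Theta$ of systems. Its initial state $x_0$ is unknown and only $y$ is measured. The following assumptions refer to every $\theta\in\Theta$. We enlarge $N(\theta)$ as needed, and we do not require it to be bounded on $\Theta$.

**(H1)** *Every trajectory satisfies*

$$\|x(L)\|\le N\big(\|y\|_{[0,L]}+\|u\|_{[0,L]}\big).\tag{2.3}$$

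**(H2)** *There are a constant $\sigma>0$, independent of $\theta$, and a linear map $K_\theta:X_\theta\to L^2(0,T;\Re^m)$ with $\|K_\theta\|\le N$, such that $A_\theta\xi:=x_\theta(T;\xi,K_\theta\xi)$ satisfies*

$$\|A_\theta^j\|\le Ne^{-\sigma jT},\qquad j=0,1,\dots\tag{2.4}$$

Assumption (H1) is final-state observability for a *known* plant. It says nothing about the identifiability of $\theta$. Assumption (H2) provides the nominal controller. Given a well-posed linear state feedback with rate $\sigma$, one may take for $K_\theta\xi$ the input that it generates from $\xi$ during one period.

For dead-beat control we use a stronger assumption.

**(H3)** *$T\ge2L$, and there is a linear map $K_\theta:X_\theta\to L^2(0,T;\Re^m)$ with $\|K_\theta\|\le N$ such that $K_\theta\xi=0$ on $(L,T)$ and $x_\theta(L;\xi,K_\theta\xi)=0$ for all $\xi$.*

For $T\ge2L$, this is null controllability in time $L$, since the null control of least norm is a bounded linear function of $\xi$ by the closed graph theorem. Under (H3) we have $A_\theta=0$, so (H2) holds for every $\sigma$.

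The last assumption is used only for robustness.

**(H4)** *$\Theta$ is a compact metric space, $N$ is bounded on $\Theta$, and all systems in $\Theta$ have the same state space $X$. Whenever $\vartheta_n\to\vartheta$, $\xi_n\rightharpoonup\xi$ and $u_n\to u$ in $L^2_{loc}$:*

* *$y_{\vartheta_n}(\cdot\,;\xi_n,u_n)\rightharpoonup y_\vartheta(\cdot\,;\xi,u)$ in $L^2$ on bounded intervals;*
* *$x_{\vartheta_n}(t;\xi_n,u_n)\to x_\vartheta(t;\xi,u)$ in norm for every $t\ge L$;*
* *$K_{\vartheta_n}\zeta\to K_\vartheta\zeta$ in norm for every $\zeta\in X$.*

## 3. Batch Identifier for a Certainty-Equivalence Adaptive Controller

Linear plants have no finite escape time, so a regulation trigger is unnecessary. The events occur at $\tau_i=iT$, and $u=0$ on $[0,T)$. For $i\ge1$ define

$$J_i(\vartheta,\xi)=\int_0^{\tau_i}|y(t)-y_\vartheta(t;\xi,u)|^2dt,\qquad\vartheta\in\Theta,\ \xi\in X_\vartheta.\tag{3.1}$$

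The minimum is zero and is attained at $(\theta,x_0)$. The update law is

$$(\hat\theta_i,\hat\xi_i)=\begin{cases}(\hat\theta_{i-1},\hat\xi_{i-1}),&\text{if }i\ge2\text{ and this pair minimizes }J_i,\\ \text{a minimizer of }J_i\text{ with least }N(\vartheta),&\text{otherwise.}\end{cases}\tag{3.2}$$

Remaining ties are broken arbitrarily. The control is

$$\hat x_i=x_{\hat\theta_i}(\tau_i;\hat\xi_i,u),\qquad u(\tau_i+r)=(K_{\hat\theta_i}\hat x_i)(r),\quad 0\le r<T.\tag{3.3}$$

By (H1), $\hat x_i$ is determined by $\hat\theta_i$ and the data on $[\tau_i-L,\tau_i]$. The closed-loop solution is defined for all $t\ge0$, one period at a time.

**Remark 3.1: (a)** The choice of least $N$ serves only to ensure that $N(\hat\theta_i)\le N(\theta)$. Theorems 4.2 and 4.3 remain true for any other choice of minimizer in the second line of (3.2), with $N(\theta)$ replaced by a bound for the plant and the selected models.

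**(b)** In some cases the update is an orthogonal projection, as in [8]. Consider the canonical form used in [6],

$$x_t=x_z+\theta(z)x(t,0),\qquad x(t,1)=u(t),\qquad y(t)=x(t,0),$$

with $\theta\in L^2(0,1)$. For $t<1$ we have $y=x_0+\theta*y$, and $x(1,z)=u(z)+\int_z^1\theta(r)y(1+z-r)\,dr$. Hence (H1) and (H3) hold with $L=1$, $T\ge2$, and with $N$ bounded on bounded sets. A function $\vartheta$ is part of a minimizing pair exactly when

$$y(t)-u(t-1)=\int_0^1\vartheta(r)y(t-r)\,dr,\qquad 1\le t\le\tau_i.$$

One may project the previous estimate onto this closed affine subspace of $L^2(0,1)$. The projection does not increase $\|\hat\theta-\theta\|$, so part (a) applies.

Suppose next that the plant receives $u+d$ and the controller measures $y^m=y+e$. We then form $J_i$ from $u$ and $y^m$, and replace (3.2) by the choice of any pair with

$$\sqrt{J_i(\hat\theta_i,\hat\xi_i)}\le\inf\sqrt{J_i}+\eta\|y^m\|_{[0,\tau_i]},\tag{3.4}$$

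where $\eta\in[0,1]$ is a tolerance. For $\eta>0$ such a pair always exists. Indeed, if the last term vanishes, then (H1) gives $u=0$ on $[0,\tau_i]$ by induction, and $\xi=0$ is a minimizer. The *restarted scheme* with cycle length $T_c$ runs (3.3), (3.4) on $[0,T_c)$, discards its data, and begins again with one period of zero input.

## 4. Statements of Stability Results

The first result involves no controller. Let $(u,y)$ be an input-output trajectory on $\Re_+$. The *falsification time* of a system $\vartheta$ with initial state $\xi$ is

$$s(\vartheta,\xi)=\sup\{t\ge0:\ y_\vartheta(\cdot\,;\xi,u)=y\text{ on }[0,t]\}.\tag{4.1}$$

**Theorem 4.1:** *Let $(u,y)$ be generated by a system that satisfies (H1), with arbitrary input and initial state. Let $S$ be the set of finite values of $s(\vartheta,\xi)$, where $\vartheta$ ranges over all systems that satisfy (H1) with the same $m,p,L$, and $\xi$ ranges over $X_\vartheta$. Then $S$ is contained in the union of at most $m+1$ compact intervals of total length at most $(m+p+1)L$. One of these intervals has left endpoint $0$.*

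**Remark on Theorem 4.1:** Both numbers are attained. Consider equations of the form

$$y(t)=\xi(t)+\text{a finite linear combination of delayed values of }y\text{ and }u,\tag{4.2}$$

with delays in $(0,L]$. Here $\xi\in L^2(0,L;\Re^p)$ is extended by zero, and signals vanish for negative time. The state at time $t$ is the contribution of $\xi$ and of the signals before $t$ to the right-hand side on $(t,t+L)$. These systems satisfy (H1).

Let the plant be $y_1(t)=u_1(t-L)$, $y_j(t)=y_{j-1}(t-L)$ for $2\le j\le p$, with $\xi=0$. Let $u_k$ be a unit step at time $t_k$, where $0,t_1,\dots,t_m$ are far apart. A change of $\xi$ produces any falsification time in $[0,L)$. Adding the term $u_k(t-a)$ or $y_j(t-a)$ to the first equation, with $0<a\le L$, produces the time $t_k+a$ or $t_1+jL+a$, respectively. Thus

$$S\supseteq[0,L)\cup(t_1,t_1+(p+1)L]\cup\bigcup_{k=2}^m(t_k,t_k+L].$$

These are $m+1$ widely separated intervals of total length $(m+p+1)L$.

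The role played in [8] by the number of parameters is now played by

$$\nu=2m+\left\lfloor\frac{(m+p+1)L}{T}\right\rfloor.\tag{4.3}$$

**Theorem 4.2:** *Suppose that (H1), (H2) hold. For every $\theta\in\Theta$ and $x_0\in X_\theta$, the closed-loop system (2.1), (3.2), (3.3) has the following properties.*

*(a) The pair $(\hat\theta_i,\hat\xi_i)$ changes at most $\nu$ times.*

*(b) From the event at which the final pair is selected, $(u,y)$ is a trajectory of the nominal closed loop of the final estimate.*

*(c) With $\Gamma=3N(\theta)^4e^{\sigma T}$,*

$$\|x(t)\|\le\Gamma^{2\nu+3}e^{-\sigma t}\|x_0\|,\qquad t\ge0.\tag{4.4}$$

The final estimate need not equal $\theta$. With dead-beat nominal controllers, we obtain a settling time that is independent of the plant and the initial state.

**Theorem 4.3:** *Suppose that (H1), (H3) hold. For every $\theta\in\Theta$ and $x_0\in X_\theta$, the closed-loop system (2.1), (3.2), (3.3) satisfies*

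$$\sup_{t\ge0}\|x(t)\|\le\big(3N(\theta)^4\big)^{2\nu+3}\|x_0\|,\qquad x(t)=0,\ u(t)=0\ \text{ for }t\ge(\nu+2)T.\tag{4.5}$$

*For $T=2L$, the settling time is at most $(5m+p+5)L$.*

Since $\Theta$ is arbitrary, the prior information can be reduced to the numbers of inputs and outputs.

**Corollary 4.4:** *For each $m,p$ there is a causal output-feedback controller with the following property. For every system $\theta$ with $m$ inputs and $p$ outputs that is null controllable and final-state observable in some finite time, there are $M_\theta,T_\theta>0$ such that every noise-free closed-loop solution satisfies $\sup_t\|x(t)\|\le M_\theta\|x_0\|$ and $x(t)=0$ for $t\ge T_\theta$.*

The last result concerns errors.

**Theorem 4.5:** *Suppose that (H1), (H3), (H4) hold, and let $T_c=(\nu+3)T$. For every $\sigma>0$ there are $\eta_0,M>0$ such that, for all $\eta\in[0,\eta_0]$, $\theta\in\Theta$, $x_0\in X$ and $d,e\in L^2_{loc}$, every solution under the restarted scheme satisfies*

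$$\|x(t)\|\le Me^{-\sigma t}\|x_0\|+M\sup_{r\ge0}\big(\|d\|_{[r,r+T_c]}+\|e\|_{[r,r+T_c]}\big),\qquad t\ge0.\tag{4.6}$$

*If $d=0$, $e=0$ and the minimization is exact, then $x(t)=0$ for $t\ge(\nu+2)T$.*

## 5. Adaptive Control of Hyperbolic Systems

Let $x=(\alpha,\beta)$ take values in $\Re^p\times\Re^m$, and consider, for $z\in(0,1)$,

$$\begin{gathered}x_t+\Lambda(z)x_z=\Sigma(z)x,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p,-\mu_1,\dots,-\mu_m),\\ \alpha(t,0)=Q\beta(t,0),\qquad\beta(t,1)=R\alpha(t,1)+Bu(t),\qquad y(t)=\alpha(t,1).\end{gathered}\tag{5.1}$$

The speeds $\lambda_i,\mu_j$ are positive $C^1$ functions on $[0,1]$, the matrix $\Sigma$ is continuous on $[0,1]$, and $B$ is invertible. The state space is $L^2(0,1;\Re^{p+m})$. The unknown is the entire list $\theta=(\Lambda,\Sigma,Q,R,B)$, with the $C^1$ topology for $\Lambda$ and the uniform topology for $\Sigma$. Let $\Theta_c$ be the set of these systems with all speeds at least $c>0$.

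**Proposition 5.1:** *Let $L>2/c$ and $T\ge2L$. Then $\Theta_c$ satisfies (H1), (H3). Every compact subset of $\Theta_c$ on which $R=0$ also satisfies (H4).*

Theorem 4.3, Corollary 4.4 and Theorem 4.5 now give the following result.

**Corollary 5.2:** *(a) For each $L>2/c$, the controller (3.2), (3.3) with $\Theta=\Theta_c$ and $T=2L$ brings every noise-free plant in $\Theta_c$ to zero by time $(5m+p+5)L$, with the bound (4.5).*

*(b) If $c$ is unknown, the controller of Corollary 4.4 brings every noise-free plant (5.1) to zero in finite time.*

*(c) For a compact set $\Theta\subset\Theta_c$ with $R=0$, the restarted scheme satisfies (4.6) with any prescribed rate, provided that $\eta$ is small enough.*

Part (a) uses no bound on the couplings or reflections and no knowledge of the control direction. Its settling time has the right order in $c$. If all speeds equal $c$, $\Sigma=0$ and $Q\ne0$, even a controller that knows the plant and its state needs time $2/c$ in the worst case.

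## 6. Proofs of Results

Let $\mathcal R=L^1_{loc}(\Re_+)$, with convolution as the product. For $f\in\mathcal R$ put

$$v(f)=\sup\{t\ge0:f=0\text{ on }[0,t]\}.$$

Titchmarsh's theorem [18] states that $v(f*g)=v(f)+v(g)$. Hence the commutative ring $\mathcal R$ has no zero divisors, and it has a field of fractions $\mathbb F$ (see [15]). Setting $v(f/g)=v(f)-v(g)$, we have for all $a,b\in\mathbb F$

$$v(ab)=v(a)+v(b),\qquad v(a+b)\ge\min(v(a),v(b)),\qquad v(0)=+\infty.\tag{6.1}$$

The unit of $\mathbb F$ is denoted by $\delta$.

**Proof of Theorem 4.1:** Fix $h>L$ and put $\varepsilon=h-L$.

**Claim 1:** *For each system that satisfies (H1) there are square integrable matrix functions $F$ and $G$, of sizes $p\times p$ and $p\times m$, that vanish outside $[0,h]$ and have the following properties: $F=I$ on $(0,\varepsilon)$, and every trajectory $(u,\hat y)$ of the system satisfies*

$$(F*\hat y+G*u)(t)=0,\qquad t\ge h.\tag{6.2}$$

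**Proof of Claim 1:** Well-posedness on $[L,h]$ and (2.3) give

$$\Big|\int_L^h\hat y(r)\,dr\Big|\le C\big(\|\hat y\|_{[0,L]}+\|u\|_{[0,h]}\big).$$

By linearity, the integral is a well-defined bounded linear function of $(\hat y|_{[0,L]},u|_{[0,h]})$ on a subspace of $L^2(0,L;\Re^p)\times L^2(0,h;\Re^m)$. Extend it to the whole space. The Riesz theorem gives square integrable matrices $F_1,G_1$ such that every trajectory satisfies

$$\int_L^h\hat y(r)\,dr=\int_0^LF_1(r)\hat y(r)\,dr+\int_0^hG_1(r)u(r)\,dr.$$

Set $F(r)=I$ on $(0,\varepsilon)$, $F(r)=-F_1(h-r)$ on $(\varepsilon,h)$, and $G(r)=-G_1(h-r)$ on $(0,h)$. Applying the identity to the trajectory shifted by $t-h$ gives (6.2). ◁

Put $q=m+p+1$. From the measured signals form the column vector $\omega=(y',u',\delta)'\in\mathbb F^q$. Call a row vector in $\mathbb F^q$ *short* if its entries belong to $\mathcal R$ and vanish outside $[0,h]$.

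**Claim 2:** *For each $s\in S$ there is a short row $\rho$ with $v(\rho\omega)=s$. There are also $p$ short rows, linearly independent over $\mathbb F$, with $\rho\omega=0$.*

**Proof of Claim 2:** Let $s=s(\vartheta,\xi)$ and $\hat y=y_\vartheta(\cdot\,;\xi,u)$. Take $F,G$ from Claim 1 for $\vartheta$. The function $H=F*\hat y+G*u$ vanishes outside $[0,h]$. Hence the rows of $[F,\ G,\ -H]$ are short, and

$$[F,\ G,\ -H]\,\omega=F*(y-\hat y).\tag{6.3}$$

The right-hand side vanishes on $[0,s]$ and equals $\int_s^t(y-\hat y)(r)\,dr$ for $t\in[s,s+\varepsilon]$. Some component of $y-\hat y$ has $v=s$. The same component of (6.3) therefore has $v=s$.

For the true plant and the true initial state, (6.3) is zero. The corresponding $p$ rows are independent, because the convolution determinant of $F$ equals $t^{p-1}/(p-1)!$ on $(0,\varepsilon)$ and is therefore nonzero. ◁

Take a nonempty finite subset of $S$ and list it in *decreasing* order as $s_{p+1}>\dots>s_n$. Let $\rho_1,\dots,\rho_p$ be the independent rows of Claim 2, and put $s_1=\dots=s_p=+\infty$. For $j>p$, choose a short row $\rho_j$ with $v(\rho_j\omega)=s_j$.

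Call an index $j$ *free* if $\rho_j$ is not in the $\mathbb F$-span of $\rho_1,\dots,\rho_{j-1}$. The indices $1,\dots,p$ are free. So is $p+1$, because $\rho_{p+1}\omega\ne0$. At most $q-p=m+1$ indices larger than $p$ are free.

**Claim 3:** *The following inequality holds:*

$$\sum_{j\text{ not free}}(s_{j-1}-s_j)\le qh.\tag{6.4}$$

**Proof of Claim 3:** Let $E$ be the set of free indices and $k=|E|\le q$. Fix $k$ columns on which the rows indexed by $E$ have a nonzero minor. For any set $I$ of $k$ row indices, let $\Delta(I)$ be the minor on these columns. It is a sum of $k$-fold convolutions, so it belongs to $\mathcal R$ and vanishes outside $[0,kh]$. Thus

$$0\le v(\Delta(I))\le qh\qquad\text{whenever }\Delta(I)\ne0.\tag{6.5}$$

We construct sets $I_p=E,I_{p+1},\dots,I_n$ of $k$ indices such that $\Delta(I_j)\neq0$ and $I_j$ has the same elements larger than $j$ as $E$. If $j$ is free, put $I_j=I_{j-1}$.

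Suppose that $j$ is not free. The rows $\rho_i$ with $i\in I_{j-1}$, $i<j$, are independent. Their number equals the number of free indices below $j$, which is the rank of $\rho_1,\dots,\rho_{j-1}$. They therefore form a basis of the span of these rows, and

$$\rho_j=\sum_{i\in I_{j-1},\ i<j}c_i\rho_i,\qquad c_i\in\mathbb F.$$

Multiplying by $\omega$ and using (6.1), we get $s_j\ge\min_i(v(c_i)+s_i)$. Since $s_j$ is finite, a minimizing index $i$ has $c_i\ne0$, $s_i<+\infty$ and

$$v(c_i)\le s_j-s_i\le s_j-s_{j-1}.$$

Obtain $I_j$ from $I_{j-1}$ by replacing $i$ with $j$. Multilinearity of the determinant gives $\Delta(I_j)=\pm c_i\Delta(I_{j-1})\ne0$. Consequently,

$$v(\Delta(I_j))\le v(\Delta(I_{j-1}))-(s_{j-1}-s_j).$$

Summing these inequalities and using (6.5), we obtain (6.4). ◁

Divide $p+1,\dots,n$ into groups, each consisting of a free index and the non-free indices that immediately follow it. There are at most $m+1$ groups. By (6.4), the convex hulls of the corresponding groups of times have total length at most $qh$. A finite set has only finitely many partitions, so we may let $h\downarrow L$. Hence every finite subset of $S$ is covered by $m+1$ compact intervals of total length at most $qL$.

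In particular, $S$ contains no $m+2$ points with mutual distances larger than $qL$, so $S$ is bounded. Choose increasing finite subsets whose union is dense in $S$, and cover each of them as above by intervals in $[0,\sup S]$. Along a subsequence all endpoints converge. The limiting intervals cover $S$ and have total length at most $qL$.

Finally, $0\in S$: take (4.2) with no delayed terms and with $\xi-y$ a nonzero constant on $(0,L)$. The proof is complete. ◁

**Proof of Theorem 4.2:** For $i\ge1$, call the period $[\tau_i,\tau_{i+1})$ *quiet* if the output of the pair $(\hat\theta_i,\hat\xi_i)$ equals $y$ throughout it. The pair changes at $\tau_{i+1}$ exactly when this period is not quiet. In that case its falsification time lies in the period.

Apply Theorem 4.1 to the closed-loop trajectory. An interval $[0,\ell_0]$ meets $\lfloor\ell_0/T\rfloor$ periods with $i\ge1$. Any other interval, of length $\ell$, meets at most $\lfloor\ell/T\rfloor+2$ periods. Thus at most $\nu$ periods are not quiet, which proves (a).

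During a quiet period, $(u,y)$ is the nominal response from $\hat x_i$, and $\hat x_{i+1}=A_{\hat\theta_i}\hat x_i$. This proves (b).

For (c), let $N=N(\theta)$. The true pair is always a minimizer, so $N(\hat\theta_i)\le N$. Put

$$a_i=\|y\|_{[\tau_{i-1},\tau_i]}+\|u\|_{[\tau_{i-1},\tau_i]}.$$

Then $a_1\le N\|x_0\|$. Assumption (H1), applied on $[\tau_i-L,\tau_i]$ to the plant and to the model, gives

$$\|x(\tau_i)\|\le Na_i,\qquad\|\hat x_i\|\le Na_i,\qquad\|u\|_{[\tau_i,\tau_{i+1}]}\le N^2a_i.$$

It follows from (2.2) that, for every $i\ge1$,

$$a_{i+1}\le3N^3a_i\le\Gamma e^{-\sigma T}a_i,\qquad\sup_{[\tau_i,\tau_{i+1}]}\|x\|\le2N^3a_i.\tag{6.6}$$

If the periods $i,\dots,i+j-1$ are all quiet, then (2.2) and (2.4) for the model give

$$a_{i+j}\le3N^2\|\hat x_{i+j-1}\|\le3N^4e^{-\sigma(j-1)T}a_i=\Gamma e^{-\sigma jT}a_i.\tag{6.7}$$

The periods $1,\dots,i-1$ consist of at most $\nu$ periods that are not quiet and at most $\nu+1$ runs of quiet periods. Therefore

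$$a_i\le\Gamma^{2\nu+1}e^{-\sigma(i-1)T}N\|x_0\|.$$

Together with (6.6), this proves (4.4) for $t\ge T$. For $t\le T$, (4.4) follows from (2.2). ◁

**Proof of Theorem 4.3:** The controller does not depend on $\sigma$. Letting $\sigma\downarrow0$ in (4.4) gives the first part of (4.5).

**Claim 4:** *If period $i$ is quiet, then $x$ and $u$ vanish from $\tau_{i+1}$ on.*

**Proof of Claim 4:** By (H3), the input and the state of the model vanish on $[\tau_i+L,\tau_{i+1}]$. So does the output of the model, which equals $y$. This interval has length at least $L$, so (H1) gives $x(\tau_{i+1})=0$. For the same reason, every model that reproduces the data on this interval has zero state at $\tau_{i+1}$. Thus $\hat x_{i+1}=0$, and $u,x,y$ vanish during the next period. Induction completes the argument. ◁

One of the periods $1,\dots,\nu+1$ is quiet, which proves the second part of (4.5). For $T=2L$ we have $(\nu+2)T\le(4m+4)L+(m+p+1)L=(5m+p+5)L$. ◁

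Neither the count of the periods that are not quiet nor Claim 4 uses the rule by which a minimizer is selected.

**Proof of Corollary 4.4:** Identify all state spaces with closed subspaces of $\ell^2$. For $k=1,2,\dots$, let $\Theta^k$ be the set of all systems, each equipped with a map $K$, that satisfy (2.2), (H1), (H3) with $L=k$, $T=2k$ and $N\le k^k$.

The controller runs the stages $k=1,2,\dots$ consecutively. Stage $k$ discards the earlier data and applies the scheme of Section 3 for $\Theta^k$ during $\nu+2$ periods. It uses zero input in any period for which no pair with zero cost is available.

Let the plant be null controllable and final-state observable in time $L_0$. For $k\ge L_0$, its constants in (H1), (H3) can be chosen independently of $k$, and its constant in (2.2) grows at most exponentially with $k$. Hence the plant belongs to some $\Theta^{k_0}$. By Theorem 4.3, its state is zero at the end of stage $k_0$.

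In any stage $k$, whether or not the plant belongs to $\Theta^k$, the input is zero in the first period and then satisfies $\|u\|_{[\tau_i,\tau_{i+1}]}\le k^{2k}a_i$. Together with well-posedness, this bounds the state by a constant times $\|x_0\|$ during the finitely many stages up to $k_0$. It also shows that all signals remain zero afterwards. ◁

**Proof of Theorem 4.5:** Consider the first cycle and put $b=\|d\|_{[0,T_c]}+\|e\|_{[0,T_c]}$. Below, $C$ denotes constants that are independent of the plant, the solution and $\eta\in[0,1]$.

The residual of the true pair is $e+y_\theta(\cdot\,;0,d)$. Hence (3.4) shows that the output $\hat y_i$ of the selected pair satisfies

$$\|\hat y_i-y^m\|_{[0,\tau_i]}\le Cb+\eta\|y^m\|_{[0,\tau_i]}.\tag{6.8}$$

Let $\zeta_i=x_{\hat\theta_i}(L;\hat\xi_i,u)$. By (H1) and (6.8), both $\|\zeta_i\|$ and $\|\hat x_i\|$ are at most $C(b+\|y^m\|_{[0,\tau_i]}+\|u\|_{[0,\tau_i]})$. Induction over the periods of the cycle gives

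$$\sup_{[0,T_c]}\|x\|+\|u\|_{[0,T_c]}+\|y^m\|_{[0,T_c]}+\max_i\|\zeta_i\|\le C(\|x_0\|+b).\tag{6.9}$$

**Claim 5:** *For each $\gamma>0$ there is $\eta_0\in(0,1]$ such that $\eta\le\eta_0$ and $b\le\eta_0\|x_0\|$ imply $\|x(T_c)\|\le\gamma\|x_0\|$.*

**Proof of Claim 5:** The case $x_0=0$ follows from (6.9). Multiplying all states and signals by a positive number preserves (3.3), (3.4). So, if the claim fails, there is a sequence of solutions with

$$\|x_0^n\|=1,\qquad b_n\to0,\qquad\eta_n\to0,\qquad\|x^n(T_c)\|>\gamma.$$

By compactness and (6.9), we may assume that $\theta^n\to\theta$, $x_0^n\rightharpoonup x_0$, $\hat\theta_i^n\to\hat\theta_i$ and $\zeta_i^n\rightharpoonup\zeta_i$ for $i=1,\dots,\nu+2$.

The inputs converge in norm, by induction over the periods. They vanish on $[0,\tau_1]$. Suppose that $u^n\to u$ on $[0,\tau_i]$. Since $\tau_i-L\ge L$, assumption (H4) gives

$$\hat x_i^n\to\hat x_i:=x_{\hat\theta_i}\big(\tau_i-L;\zeta_i,u(L+\cdot)\big)$$

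in norm. Hence $u^n\to K_{\hat\theta_i}\hat x_i$ on the next period.

Extend $u$ by zero after $T_c$, and let $x,y$ be the response of $\theta$ to $(x_0,u)$. By (H4), the measured outputs converge weakly to $y$, and $x^n(T_c)\to x(T_c)$ in norm. Taking weak limits in (6.8), we see that the model $\hat\theta_i$, started from $\zeta_i$ at time $L$, reproduces $y$ on $[L,\tau_i]$.

Define quiet periods by means of these limiting models, and apply Theorem 4.1 with the time origin at $L$. The first interval now meets at most $\lfloor\ell_0/T\rfloor+1$ periods with $i\ge1$. Thus at most $\nu+1$ of the periods $1,\dots,\nu+2$ are not quiet. One of them is quiet, and the proof of Claim 4 gives $x(T_c)=0$. This contradicts $\|x^n(T_c)\|>\gamma$. ◁

Take $\gamma=e^{-\sigma T_c}$. Use Claim 5 when $b\le\eta_0\|x_0\|$, and (6.9) otherwise. In both cases,

$$\|x(T_c)\|\le e^{-\sigma T_c}\|x_0\|+C(1+\eta_0^{-1})\,b.$$

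The same inequality holds in each cycle. Iterating it and using (6.9) within the cycles, we obtain (4.6). The last assertion of the theorem follows from the proof of Theorem 4.3 in the first cycle and from (6.9) in the later ones. ◁

**Proof of Proposition 5.1:** We use two standard consequences of the method of characteristics and the energy method (see [3,12,17]). Their constants are uniform on compact subsets of $\Theta_c$.

**(F1)** Problem (5.1), with additional $L^2$ sources in the equation and the boundary conditions, has a unique weak solution. Its norms in $C^0([0,t];L^2(0,1))$ and $C^0([0,1];L^2(0,t))$ are bounded by a constant times the $L^2$ norms of the data. Without sources, the solution is in $H^1$ on bounded time intervals when $x_0\in C_c^\infty(0,1)$ and $u\in C_c^\infty(0,\infty)$.

**(F2)** The equation $x_z=\Lambda^{-1}(\Sigma x-x_t)$, with $z$ as the evolution variable, has a unique solution for each prescribed trace $x(\cdot,z_0)\in L^2_{loc}(\Re)$. Every solution on $[a-1/c,b+1/c]\times[0,1]$ satisfies

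$$\|x(\cdot,z)\|_{[a,b]}\le C\|x(\cdot,z_0)\|_{[a-1/c,\,b+1/c]},\qquad z,z_0\in[0,1].$$

*Verification of (H1).* We have $x(\cdot,1)=(y,Ry+Bu)$. By (F2), the $L^2$ norm of $x$ on $(1/c,L-1/c)\times(0,1)$ is at most $C(\|y\|_{[0,L]}+\|u\|_{[0,L]})$. A bound of the same form then holds for $\|x(t)\|$ at some $t\in(1/c,L-1/c)$. Fact (F1) carries it forward to time $L$.

*Verification of (H3).* Let $x^0$ be the solution with initial state $\xi$ and $u=0$. Let $w$ be the solution in (F2) whose trace at $z=0$ equals $x^0(t,0)$ for $t>L/2$ and is zero otherwise. By (F2), $w=0$ for $t<L/2-1/c$, and $w=x^0$ for $t>L/2+1/c$.

Therefore $x^0-w=(\alpha,\beta)$ solves the equation, has initial state $\xi$, satisfies the boundary condition at $z=0$, and vanishes for $t\ge L$. The input

$$K_\theta\xi=B^{-1}\big(\beta(\cdot,1)-R\alpha(\cdot,1)\big)$$

is a bounded linear function of $\xi$ and satisfies (H3). The constants obtained so far are uniform on compact sets.

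*Verification of (H4).* Let $\vartheta_n\to\vartheta$, with $R=0$ throughout. First fix smooth, compactly supported data $(\xi,u)$, and let $x$ be the solution for $\vartheta$. The difference between the solution for $\vartheta_n$ and $x$ solves the problem for $\vartheta_n$ with zero initial state and with the sources

$$(\Lambda-\Lambda_n)x_z+(\Sigma_n-\Sigma)x,\qquad(Q_n-Q)\beta(\cdot,0),\qquad(B_n-B)u.$$

These tend to zero in $L^2$. By (F1) and density, the states and boundary traces converge in norm for all fixed data. They also converge when $u$ is replaced by $u_n\to u$.

After Fourier transformation in $t$, the propagator in (F2) becomes the fundamental matrix of $\hat x_z=\Lambda^{-1}(\Sigma-\mathrm{i}kI)\hat x$. It is bounded uniformly in $k\in\Re$, because $\mathrm{i}k\Lambda^{-1}$ is skew-Hermitian. For each $k$ it depends continuously on the coefficients. Dominated convergence now gives $K_{\vartheta_n}\xi\to K_\vartheta\xi$.

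By linearity, it remains to treat $u=0$ and $\xi_n\rightharpoonup0$. The solutions $x_n=(\alpha_n,\beta_n)$ and their boundary traces are bounded in $L^2$ on bounded time intervals. Every weak limit solves the limiting problem with zero data. Hence the solutions and their traces, including $y_n$, tend weakly to zero. By (F1), it suffices to prove that $x_n(L)\to0$ in norm.

The div-curl lemma [16] states the following. If two sequences of vector fields tend weakly to zero in $L^2$, the divergences of the first are bounded in $L^2$, and the curls of the second are bounded in $L^2$, then their scalar products tend to zero in distributions. Apply it, in the variables $(t,z)$, to

$$(\alpha_{n,i},\ \lambda_{n,i}\alpha_{n,i})\qquad\text{and}\qquad(\mu_{n,j}\beta_{n,j},\ \beta_{n,j}).$$

We obtain $(\lambda_{n,i}+\mu_{n,j})\alpha_{n,i}\beta_{n,j}\to0$ in distributions on $D=(0,L)\times(0,1)$. These products are bounded in $L^1$. By (F1), the integral of $|x_n|^2$ over the points within distance $r$ of $\partial D$ is at most $Cr$. Since $\lambda_{n,i}+\mu_{n,j}\ge2c$ and the speeds converge uniformly, it follows that

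$$\iint_D\phi_n\,\alpha_{n,i}\beta_{n,j}\to0\tag{6.10}$$

for every uniformly convergent sequence of continuous functions $\phi_n$ on $\bar D$.

Let $\Sigma_n^{12},\Sigma_n^{21}$ be the off-diagonal blocks of $\Sigma_n$. For some $\kappa$ independent of $n$,

$$\begin{aligned}\partial_t|\beta_n|^2-\partial_z\sum_j\mu_{n,j}\beta_{n,j}^2&\le\kappa|\beta_n|^2+2\beta_n'\Sigma_n^{21}\alpha_n,\\ \partial_t|\alpha_n|^2+\partial_z\sum_i\lambda_{n,i}\alpha_{n,i}^2&\le\kappa|\alpha_n|^2+2\alpha_n'\Sigma_n^{12}\beta_n.\end{aligned}\tag{6.11}$$

The integrations by parts below hold for smooth data and extend by density. The weight $\phi=e^{-\kappa t}(t-(1-z)/c)_+$ vanishes at $t=0$ and satisfies $\phi_t-\mu_{n,j}\phi_z+\kappa\phi\le0$. Since $\beta_n(t,1)=0$, the first inequality in (6.11) and (6.10) give

$$\int_0^1\phi(L,z)|\beta_n(L,z)|^2dz+c\int_0^L\phi(t,0)|\beta_n(t,0)|^2dt\le2\iint_D\phi\,\beta_n'\Sigma_n^{21}\alpha_n\to0.$$

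Because $L/2>1/c$, we conclude that $\beta_n(L)\to0$ in norm and $\|\beta_n(\cdot,0)\|_{[L/2,L]}\to0$.

The weight $\psi=e^{-\kappa t}(t-L/2-z/c)_+$ vanishes for $t\le L/2$ and satisfies $\psi_t+\lambda_{n,i}\psi_z+\kappa\psi\le0$. The second inequality in (6.11) and the boundary condition at $z=0$ give

$$\int_0^1\psi(L,z)|\alpha_n(L,z)|^2dz\le C\|\beta_n(\cdot,0)\|^2_{[L/2,L]}+2\iint_D\psi\,\alpha_n'\Sigma_n^{12}\beta_n\to0.$$

Since $\psi(L,\cdot)$ has a positive minimum, $\alpha_n(L)\to0$ in norm. The proof is complete. ◁

## 7. Concluding Remarks

For linear plants that are final-state observable in finite time, the finite switching property of the BaLSI is governed by the numbers of inputs and outputs and by the observation time. The number of unknown parameters plays no role. With exact data, this gives nominal exponential rates, and dead-beat control of null controllable plants, without excitation.

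Three limitations remain:

(i) The least-squares problem is in general infinite-dimensional and non-convex. No efficient algorithm is claimed, and Corollary 4.4 is an existence result.

(ii) The constants of Theorem 4.5 come from a compactness argument and are not explicit. We have verified its assumptions for hyperbolic systems only when there is no reflection at the actuated end.

(iii) The proof of Theorem 4.1 uses linearity, time invariance and the finiteness of $m$ and $p$. It does not cover nonlinear PDEs or infinite-dimensional input and output spaces.
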